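# Conditional Error Bounds and a Population Limit for Stochastic Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lifting learns a one-step sampler by regression on transitions that carry independent random labels. Its existing guarantee concerns time marginals and has a rate that deteriorates with the label dimension. We show that this guarantee never falls below the conditional variance of the next state. We then prove a bound that does not involve the label dimension and that covers conditional laws and whole trajectories. It is governed by the information that the fitted map reveals about its training labels. For a map drawn at random among those that fit the data, we bound this information and show that lifting approaches Bayesian inference in a latent-variable model. This gives a population limit that recovers the transition law. With suitable backbones, minimax rates are attained with labels of logarithmic dimension.

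## 1 Overview

Simulating a stochastic system means sampling the next state, whereas least squares estimates only its mean. Stochastic Lifting (Berman, Blickhan and Peherstorfer, 2026) gives each observed transition a Gaussian label $\xi\in\mathbb R^d$, fits $F(x_t,\xi)\approx x_{t+1}$, and simulates with new labels. The main result of that paper, its Proposition 3.1, states that an $L_F$-Lipschitz interpolant of $M$ trajectories satisfies

$$\mathbb E\,W_2^2(\hat\rho_{t+1},\tilde\rho_{t+1})\le C_0(1+L_F^2)\min(M,\tilde M)^{-2/\alpha_0}.\tag{1}$$

Here $\hat\rho_{t+1}$ and $\tilde\rho_{t+1}$ are the empirical laws of $\tilde M$ generated and $\tilde M$ true next states, and $\alpha_0\ge d$. Berman et al. leave two problems open: a theory for conditional laws, and a meaningful population limit. We address both.

**What the map reveals about its labels.** If $F$ were independent of the training labels, its training outputs would be distributed like generated samples. For an interpolant these outputs are also the true next states, so the two laws would have to be close. Near-independence is compatible with interpolation. The map has to store a relation between labels and next states, and the randomness of the next states can hide the labels themselves. We make this argument quantitative.

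**Regime and scope.** Our main bound holds for any training procedure. We show that it tends to zero for random interpolants, that is, maps drawn from a prior conditionally on fitting the data. We do not analyze a particular optimizer.

**Summary of contributions.** Let $n$ be the state dimension and $\alpha=\max(n,5)$.

**(1)** We replace the exponent $\alpha_0\ge d$ in (1) by $\alpha$, at the price of an information term. We also bound conditional and trajectory errors and allow nonzero training loss (Theorem 3.1). Unlike (1), these bounds can vanish for a stochastic system.

**(2)** We bound the information term for random interpolants and identify their limit (Theorem 3.2). They are consistent for all systems generated by a Lipschitz map of the state and Gaussian noise (Corollary 3.3).

**(3)** Random interpolants attain the minimax rate over all Lipschitz transition laws when $n\ge5$ (Theorem 3.4), and over a class of discretized SDEs in every dimension (Proposition 4.1).

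## 2 Setup and Problem Formulation

### 2.1 Setup

Consider a Markov chain on $\mathcal X=[0,1]^n$ with transition law $\rho(\cdot|x)$, marginals $\rho_t$ and path law $P$ on $\mathcal X^{T+1}$. We observe $M\ge2$ independent trajectories $(x_t^i)_{t=0}^T$, hence $N=MT$ transitions. Transition $(i,t)$ has a label $\xi_t^i\in\mathbb R^d$. We write $x_t=(x_t^i)_{i\le M}$ and $\xi_t=(\xi^i_t)_{i\le M}$.

A training procedure returns a random map $F:\mathcal X\times\mathbb R^d\to\mathcal X$. We assume that $F$ is jointly measurable in its input and a parameter in a standard Borel space, and we identify $F$ with this parameter. New labels have law $\nu=\mathcal N(0,I_d)$. The generated transition law is $Q_F(\cdot|x)=F(x,\cdot)_\sharp\nu$, and $P_F$ is the law of its rollout from $\rho_0$. The conditional error and the training loss are

$$\mathcal E_t=\mathbb E\int W_2^2\big(Q_F(\cdot|x),\rho(\cdot|x)\big)\,\rho_t(dx),\qquad \ell_t=\frac1M\sum_i\mathbb E\,|F(x_t^i,\xi_t^i)-x_{t+1}^i|^2 .$$

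We call $\rho$ $L$-Lipschitz if $W_2(\rho(\cdot|x),\rho(\cdot|x'))\le L|x-x'|$ for all $x,x'$.

### 2.2 Challenges of arguing from smoothness alone

The proof of (1) assumes that the empirical measure of $m$ samples from $\rho_t\otimes\nu$ has expected squared $W_2$ error at most $C_{\rm in}m^{-2/\alpha_{\rm in}}$ for all $m$. Its constants satisfy $C_0\ge8C_{\rm in}$ and $\alpha_0\ge\alpha_{\rm in}$. The right-hand side of (1) is therefore at least

$$B=8C_{\rm in}L_F^2M^{-2/\alpha_{\rm in}}.$$

Let $\sigma_t^2=\mathbb E|X_{t+1}-\mathbb E[X_{t+1}|X_t]|^2$. This is the conditional error of the predictor that has collapsed to the mean.

**Proposition 2.1.** *Let the labels be i.i.d. from $\nu$ and independent of the data. Suppose that, with probability at least $1-\delta$, the map $F$ interpolates the data and is $L_F$-Lipschitz. Then*

$$\max(\mathcal E_t,\sigma_t^2)\le B+2n\delta .$$

See Appendix A.1 for the proof. Berman et al. assume $\delta=0$. Thus (1) extends to conditional laws with no further hypothesis, but its right-hand side is never smaller than the error of mean collapse.

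This obstruction is real. Fix the data and let $d\to\infty$. The distances between labels diverge, so Kirszbraun's theorem gives interpolants with $L_F\to0$ in probability. By the Gaussian Poincaré inequality, $Q_F(\cdot|x)$ has total variance at most $nL_F^2$. Hence $\liminf\mathcal E_t\ge\sigma_t^2$: the smoothest interpolants collapse.

### 2.3 Literature review

*Information bounds.* Controlling generalization by mutual information goes back to Russo and Zou (2016) and Xu and Raginsky (2017). Chen et al. (2025) and Futami and Fujisawa (2025) give Wasserstein bounds of this kind for generative models with an encoder. Our quantity concerns only the artificial labels, with the targets averaged out. We use it through the transport inequalities of Marton (1986) and Talagrand (1996).

*Interpolation.* Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce the noise in their training data. Buzaglo et al. (2024) and Harel et al. (2024) bound the prediction error of random interpolating networks. We study instead the law that a single interpolant generates from new labels. Proposition 2.1 is related to the Lipschitz lower bounds of Wu, Huang and Zhang (2022). Fitting one free code per example appears in Bojanowski et al. (2018), and our limiting model is a conditional version of the density networks of MacKay (1995).

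*Conditional laws.* Local estimators are analyzed by Backhoff et al. (2022) and Bénézet, Cheng and Jaimungal (2024). Park, Moon and Kim (2026) determine minimax Wasserstein rates, and we use their lower bound and the same localization on a grid. The minimax rates below are known. Our contribution is that regression on lifted data attains them.

## 3 Label Leakage and Random Interpolants

### 3.1 Wasserstein-2 bounds from label leakage

Define the *leakage* at time $t$ by

$$J_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_t\mid F,x_t)\,\|\,\nu^{\otimes M}\big).$$

For i.i.d. labels from $\nu$ that are independent of the data, $J_t$ is the mutual information $I(\xi_t;F\mid x_t)$. The next states are not conditioned on. Put

$$\Gamma_t=\min\Big\{n\sqrt{J_t/(2M)},\ 2L_\xi^2J_t/M\Big\},$$

where $L_\xi$ is an almost sure Lipschitz bound for $F$ in the label. If there is no such bound, the second entry is omitted.

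**Theorem 3.1.** *Let the labels and $F$ depend on the trajectories in any way. Assume that, almost surely, $F(\cdot,\xi)$ is $L$-Lipschitz for every $\xi$. With $C$ depending only on $n$:*

*(a) The quantity in (1) satisfies*

$$\mathbb E\,W_2^2(\hat\rho_{t+1},\tilde\rho_{t+1})\le C\big[(1+L^2)\min(M,\tilde M)^{-2/\alpha}+\ell_t+\Gamma_t\big].$$

*(b) If $\rho$ is $L$-Lipschitz, then*

$$\mathcal E_t\le C\big[(1+L^2)M^{-2/(n+\alpha)}+\ell_t+\Gamma_t\big].$$

*(c) The rollout satisfies*

$$\mathbb E\,W_2^2(P_F,P)\le\Big(\sum_{j=0}^{T-1}L^j\Big)^2\sum_{t=0}^{T-1}\mathcal E_t .$$

The proof is in Appendix A.2. The label dimension does not appear, and smoothness is needed only in the state.

### 3.2 Random interpolants leak little

Like Berman et al., we pass an embedding of the label to a backbone:

$$F(x,\xi)=G_\theta(x,Z(\xi)),\qquad Z(\xi)=V\phi(\xi)\in\mathbb R^k .$$

The backbone is any jointly measurable family $G_\theta$, with a prior $\Pi$ on $\theta$. The matrix $V$ has an independent prior with i.i.d. standard normal entries. The feature map $\phi$ is fixed and finite-dimensional, with $|\phi|=1$. We call $z_t^i=Z(\xi_t^i)$ the *codes*. Let $K$ be the Gram matrix of the $N$ vectors $\phi(\xi_t^i)$, and let

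$$\kappa=\iint\langle\phi(\xi),\phi(\xi')\rangle^2\,\nu(d\xi)\nu(d\xi').$$

The labels are drawn i.i.d. from $\nu$, independently of the data, and the whole set is redrawn until $\|K-I\|_{\rm op}\le1/4$. We assume throughout that one draw succeeds with probability at least $1/2$. Before conditioning, $\mathbb E\|K-I\|_F^2\le N^2\kappa$, so $\kappa\le1/(32N^2)$ suffices. Two examples are the following.

- *Linear embedding.* For $\phi(\xi)=\xi/|\xi|$ we have $\kappa=1/d$. The assumption holds already for $d\ge CN$, by the singular value bounds for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1).
- *Fourier embedding* (Rahimi and Recht, 2007). Let $\phi(\xi)=p^{-1/2}(\cos\omega_j\cdot\xi,\sin\omega_j\cdot\xi)_{j\le p}$. Averaging over $\omega_j\sim\nu$ shows that some frequencies give $\kappa\le\mathbb Ee^{-|\xi-\xi'|^2}+1/p=5^{-d/2}+1/p$. So any requirement $\kappa\le N^{-A}$ is met with $d=O(\log N)$ and polynomial width.

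**Fitting the data.** A Markov kernel $\Lambda$ specifies the tolerance of the fit. We form targets $y_t^i\sim\Lambda(\cdot|x_{t+1}^i)$ independently, and let $D$ consist of all states and targets. There are three cases of interest.

- *Exact.* Here $y_t^i=x_{t+1}^i$, and $F$ is drawn from the prior conditioned on interpolation.
- *Rounded.* Here $y_t^i$ is the center of the grid cube containing $x_{t+1}^i$. The prior is conditioned on every $F(x_t^i,\xi_t^i)$ lying in the corresponding cube.
- *Gaussian.* Here $y_t^i\sim\mathcal N(x_{t+1}^i,\tau^2I)$, a perturbation also used by Chae et al. (2023). The prior is reweighted by $\exp(-\sum_{i,t}|F(x_t^i,\xi_t^i)-y_t^i|^2/2\tau^2)$. For a Gaussian prior this is the Gibbs measure of the squared loss with weight decay.

To define all three at once, let $\rho^\Lambda(\cdot|x,y)$ be the true conditional law of the next state given the current state and the target. In the exact case it is $\delta_y$. Define a reference law $\mathbb Q$ as follows. Draw $F$ from the prior, i.i.d. labels from $\nu$, and i.i.d. initial states from $\rho_0$, all independently. Then draw recursively

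$$y_t^i\sim\Lambda\big(\cdot\,|\,G_\theta(x_t^i,z_t^i)\big),\qquad x_{t+1}^i\sim\rho^\Lambda(\cdot\,|\,x_t^i,y_t^i).\tag{2}$$

A *random interpolant* is one draw of $F$ from $\mathbb Q(\cdot|D,\xi)$, evaluated at the observed data and labels. The kernels $\rho_0$ and $\rho^\Lambda$ do not involve $F$ and cancel on conditioning, so the rule uses no knowledge of the true system.

Let $\mathbb Q^0$ be the law of $(\theta,z,D)$ when (2) is run with i.i.d. codes from $\gamma_k=\mathcal N(0,I_k)$. This is an ordinary Bayesian latent-variable model, with transition laws $Q_\theta(\cdot|x)=G_\theta(x,\cdot)_\sharp\gamma_k$. Its redundancy is $\mathcal R=\mathrm{KL}(P_D\|\mathbb Q^0_D)$, where $P_D$ is the true law of $D$. If $\Pi$ is uniform on a finite set $\Theta$, keeping one term of the mixture and applying the chain rule gives the standard bound

$$\mathcal R\le\log|\Theta|+M\min_\theta\sum_t\int\mathrm{KL}\big(\Lambda\rho(\cdot|x)\,\|\,\Lambda Q_\theta(\cdot|x)\big)\rho_t(dx).\tag{3}$$

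Here $\Lambda\mu$ denotes the law of a target formed from a state with law $\mu$.

**Theorem 3.2.** *Suppose $\mathcal R<\infty$, and put $\mathcal I=1+2\mathcal R+2kN^2\kappa$ and $\beta=\max(k,5)$. A random interpolant has the following properties.*

*(a) $\sum_tJ_t\le\mathcal I$. In the Gaussian case, also $T^{-1}\sum_t\ell_t\le\tau^2(6n+10\,\mathcal I/N)$.*

*(b) The backbone and codes are close to a draw from the Bayesian posterior:*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta,z\mid D,\xi)\,\|\,\mathbb Q^0(\cdot\mid D)\big)\le15N\sqrt\kappa\,(\mathcal R+kN).$$

*(c) New labels give nearly Gaussian codes:*

$$\mathbb E\,W_2^2(Z_\sharp\nu,\gamma_k)\le C_k\big[\kappa^{1/\beta}+\sqrt\kappa\,(\mathcal R+N)\big].$$

See Appendix A.3 for the proof. The mechanism is that nearly orthogonal features make the codes nearly independent under the prior. Conditioning on the fit then weights each backbone by its likelihood.

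**The leakage term is sharp.** Take $n=k=T=1$ and $X_1\sim\mathrm{Bernoulli}(1/2)$ independent of $X_0$. Use exact fitting and the single backbone $G(x,z)=\mathbf 1\{z>c\}$, where $\gamma_1(z>c)=1/2+\epsilon$ and $M^{-1/2}\le\epsilon\le1/4$. Then $\mathcal R=-\frac M2\log(1-4\epsilon^2)\le4M\epsilon^2$. As $\kappa\to0$, part (a) eventually gives $J_0\le10M\epsilon^2$, and part (c) gives $\mathcal E_0\to\epsilon$. So the order $\sqrt{J_t/M}$ in Theorem 3.1 cannot be improved in general.

### 3.3 A population limit

**Corollary 3.3.** *Let $\rho(\cdot|x)=G_\star(x,\cdot)_\sharp\gamma_k$, and let $\Pi$ be uniform on a finite set $\Theta$. Assume that $G_\star$ and all $G_\theta$ are $L$-Lipschitz maps $\mathcal X\times\mathbb R^k\to\mathcal X$, and that for some $a\in(0,1]$,*

$$\min_\theta\sup_x\|G_\theta(x,\cdot)-G_\star(x,\cdot)\|_{L^2(\gamma_k)}\le a .$$

*Use Gaussian fitting with $\tau^2=a$, and put $\varepsilon=a+N^{-1}\log|\Theta|$. Then, with $C=C(n,k,L)$,*

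$$\frac1T\sum_t\mathcal E_t\le C\big[M^{-2/(n+\alpha)}+\sqrt{\varepsilon+N\kappa}\,\big].$$

*If $\kappa\le N^{-\beta}$, the square root can be replaced by $\varepsilon$.*

The proof is in Appendix A.4. For Lipschitz networks with quantized weights, $\log|\Theta|$ is at most the number of bits in the backbone. The weights $V$, which memorize the transitions, are not counted.

By the Arzelà–Ascoli theorem, for each $a$ one finite $\Theta$ serves all $L$-Lipschitz $G_\star$. Fix $T$, and let $M\to\infty$ with $N\kappa\to0$ and $a\to0$ slowly. Then the conditional error and, by Theorem 3.1(c), the trajectory error tend to zero uniformly over this class. For the linear embedding the condition is $d/N\to\infty$. For the Fourier embedding, $d=O(\log N)$ suffices.

### 3.4 The minimax rate for Lipschitz transition laws

The leading term of Theorem 3.1(b) can be attained with no assumption on the noise. Split $\mathcal X$ into $S=q^n$ equal cubes, where $q=\lfloor M^{1/(n+\alpha)}\rfloor$. For each cube $A$, let $\theta_A$ be a probability vector on the cube centers. Give these vectors independent $\mathrm{Dirichlet}(1/S,\dots,1/S)$ priors. Take $k=1$. For $x\in A$, let $G_\theta(x,\cdot)$ map $S$ consecutive intervals, whose Gaussian masses are the entries of $\theta_A$, to the centers.

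**Theorem 3.4.** *Use this backbone, rounded fitting on the same grid, and $\kappa\le N^{-25}$. For every $\rho_0$ and every $L$-Lipschitz $\rho$,*

$$\frac1T\sum_t\mathcal E_t\le C_n(1+L^2)M^{-2/(n+\alpha)} .$$

See Appendix A.5 for the proof. For $n\ge5$ the rate is $M^{-1/n}$. No estimator improves on it when $T=1$. Indeed, Park et al. (2026, Theorem 2.6) prove a minimax lower bound of order $M^{-1/n}$ for $\mathcal E_0$ when $n\ge3$ and $L>0$, even for $L$-Lipschitz laws whose densities are bounded above and below.

Exact interpolation can be restored in Theorem 3.4 and in the second bound of Corollary 3.3. Add the minimum-norm linear function of $\phi(\xi)$ that fits the residuals, and project onto $\mathcal X$. By (9) below, this moves the output by at most $\frac43nN\sqrt\kappa$ in mean square, which leaves both rates unchanged.

## 4 Demonstration on an SDE Example

Theorem 3.2 does not use boundedness of the state space. On $\mathbb R^n$, consider

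$$x_{t+1}=x_t+h\,b(x_t)+\sqrt h\,\sigma(x_t)z_t,\qquad z_t\sim\gamma_n .$$

The drift $b$ and the scalar diffusion coefficient $\sigma\in[1,2]$ are unknown and 1-periodic. Each has Hölder $C^s$ norm at most 2. As backbones we take maps of the same form, with $(b,\sigma)$ in a smallest sup-norm $a$-net of this class, where $a=M^{-1/(2s+n)}$. The prior is uniform.

**Proposition 4.1.** *With exact fitting and $\kappa\le N^{-\max(n,8)}$,*

$$\mathcal E_t\le C(n,s,h,T)\,M^{-2s/(2s+n)}\qquad\text{for all }t<T .$$

The proof is in Appendix A.6. Since $W_2$ dominates the distance between means, the regression lower bound of Stone (1982) shows that this rate is optimal for $T=1$ and uniform $\rho_0$. Thus a map that fits every noisy transition exactly can learn both drift and diffusion at the optimal rate.

## 5 Conclusions and Limitations

*Conclusions.* Interpolation and smoothness alone do not prevent collapse. Together with small label leakage they control marginals, conditional laws and trajectories, whatever the label dimension. Random interpolants have small leakage when the latent-variable model has small redundancy, and they give Stochastic Lifting a consistent population limit.

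*Limitations.* (a) We do not show that Adam or SGD has small leakage, or that random interpolants can be sampled efficiently. (b) The backbone in Theorem 3.4 is piecewise constant. We do not claim that Corollary 3.3, which covers general Lipschitz backbones, has the optimal rate. (c) The polynomial requirements on $\kappa$ are not optimized. (d) The trajectory bound grows exponentially in $T$ when $L>1$.

## A Proofs

We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f.\tag{4}$$

All couplings are chosen measurably in the variables conditioned on.

### A.1 Proof of Proposition 2.1

Write $v^i=(x_t^i,\xi_t^i)$ and $u^i=x_{t+1}^i$. Let $(v,u)$, with $v=(x,\xi)$, be an independent new example. Let $v^j$ be nearest to $v$ among $v^1,\dots,v^{M-1}$.

With probability at least $1-\delta$ we have $|F(v)-u^j|\le L_F|v-v^j|$. The event that $|u-u^i|\le L_F|v-v^i|$ for all $i<M$ also has probability at least $1-\delta$, because replacing $(v,u)$ by $(v^M,u^M)$ does not change its probability. Hence

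$$\mathbb E|F(v)-u|^2\le4L_F^2\,\mathbb E|v-v^j|^2+2n\delta .$$

Any transport of $\rho_t\otimes\nu$ onto $v^1,\dots,v^{M-1}$ moves $v$ by at least $|v-v^j|$. So $\mathbb E|v-v^j|^2\le C_{\rm in}(M-1)^{-2/\alpha_{\rm in}}$. The mean of $m$ labels has expected squared norm $d/m$, which forces $\alpha_{\rm in}\ge2$. Thus $(M-1)^{-2/\alpha_{\rm in}}\le2M^{-2/\alpha_{\rm in}}$, and the right-hand side above is at most $B+2n\delta$.

Given $(F,x)$, the variables $F(v)$ and $u$ are independent, with laws $Q_F(\cdot|x)$ and $\rho(\cdot|x)$. Therefore $\mathbb E|F(v)-u|^2$ dominates both $\mathcal E_t$ and $\sigma_t^2$. ∎

### A.2 Proof of Theorem 3.1

We first recall a standard estimate. It applies in particular to the empirical measure of $j$ i.i.d. samples.

**Lemma A.1.** *Let $\mu$ be a probability measure on $\mathcal X$, let $m$ be a random one, and let $j>0$. If $\mathbb E(m(U)-\mu(U))^2\le\mu(U)/j$ for all Borel $U$, then $\mathbb EW_2^2(m,\mu)\le C_nj^{-2/\alpha}$.*

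*Proof.* We may assume $j\ge1$. Let $\mathcal P_l$ be the partition into dyadic cubes of side $2^{-l}$. Weed and Bach (2019, Proposition 1) give

$$W_2^2(m,\mu)\le C_n\Big[4^{-l_0}+\sum_{l\le l_0}4^{-l}\sum_{U\in\mathcal P_l}|m(U)-\mu(U)|\Big].$$

By Cauchy–Schwarz, the inner sum has mean at most $2^{l\alpha/2}j^{-1/2}$. Take $2^{l_0}\asymp j^{1/\alpha}$ and use $\alpha>4$. ∎

**Decoupling the labels.** Let $\mu$ be a law on $(\mathbb R^d)^M$, and put $J=\mathrm{KL}(\mu\|\nu^{\otimes M})$. Marton's inequality gives a coupling of $\mu$ and $\nu^{\otimes M}$ in which the expected number of differing labels is at most $\sqrt{MJ/2}$. Talagrand's inequality gives one with expected squared distance at most $2J$.

Apply the coupling corresponding to the smaller entry of $\Gamma_t$, conditionally on $(F,x_t)$. We obtain labels $\zeta^1,\dots,\zeta^M$ that are i.i.d. from $\nu$ given $(F,x_t)$. Put $u^i=F(x_t^i,\zeta^i)$. Since $\mathcal X$ has squared diameter $n$, Jensen's inequality gives $M^{-1}\sum_i\mathbb E|u^i-F(x_t^i,\xi_t^i)|^2\le\Gamma_t$. Hence

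$$\frac1M\sum_i\mathbb E|u^i-x_{t+1}^i|^2\le2(\ell_t+\Gamma_t).\tag{5}$$

**Part (a).** Let $\mu_F=F_\sharp(\rho_t\otimes\nu)$. Draw $\bar x^1,\dots,\bar x^M$ i.i.d. from $\rho_t$, independently of everything else. Let $s$ be an optimal matching of these points to the $x_t^i$, chosen as a function of $(\bar x,x_t)$.

Given $(F,x_t,\bar x)$, the permuted labels $\zeta^{s(i)}$ are still i.i.d. from $\nu$. So, given $F$, the points $\bar u^i=F(\bar x^i,\zeta^{s(i)})$ are i.i.d. from $\mu_F$. By the Lipschitz assumption and Lemma A.1,

$$\frac1M\sum_i\mathbb E|\bar u^i-u^{s(i)}|^2\le CL^2M^{-2/\alpha}.$$

Write $[\,\cdot\,]$ for empirical measures, and apply the triangle inequality along the chain

$$\hat\rho_{t+1},\quad\mu_F,\quad[\bar u],\quad[u],\quad[x_{t+1}],\quad\rho_{t+1},\quad\tilde\rho_{t+1}.$$

The third link was just bounded, and the fourth is bounded by (5). Each of the other four compares a measure with an i.i.d. sample from it, so Lemma A.1 applies.

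**Part (b).** Put $r=M^{-2/(n+\alpha)}$ and use the grid of Section 3.4. Its cubes have squared diameter at most $4nr$, and $S/M\le(S/M)^{2/\alpha}\le r$. For any probability weights $p_A$ on the cubes, concavity gives

$$\sum_{A:p_A>0}p_A\big[(Mp_A)^{-2/\alpha}+(Mp_A)^{-1}\big]\le(S/M)^{2/\alpha}+S/M\le2r.\tag{6}$$

Take $p_A=\rho_t(A)$ and discard cubes of mass zero. Let $N_A$ count the indices with $x_t^i\in A$, and let $E_A=\{N_A\ge Mp_A/2\}$. Chebyshev's inequality gives $\mathbb P(E_A^c)\le4/(Mp_A)$. By (6), these exceptional events contribute at most $8nr$ to $\mathcal E_t$.

On $E_A$, let $m_A$ and $m_A'$ be the empirical measures of the $x_{t+1}^i$ and of the $u^i$ over these $N_A$ indices. Fix $x\in A$. Given $x_t$, the next states are independent, and their laws are within $2L\sqrt{nr}$ of $\rho(\cdot|x)$ in $W_2$. Couple them one by one to i.i.d. draws from $\rho(\cdot|x)$. Lemma A.1 gives

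$$\mathbb E\,\mathbf 1_{E_A}W_2^2(m_A,\rho(\cdot|x))\le C\big[L^2r+(Mp_A)^{-2/\alpha}\big].$$

Given $(F,x_t)$, the $u^i$ are independent with laws $Q_F(\cdot|x_t^i)$, and $Q_F$ is $L$-Lipschitz. So the same bound holds for $m_A'$ and $Q_F(\cdot|x)$. Finally,

$$\sum_Ap_A\mathbf 1_{E_A}W_2^2(m_A,m_A')\le\frac2M\sum_i|u^i-x_{t+1}^i|^2 .$$

Apply the triangle inequality, integrate over $x\in A$ against $\rho_t$, and sum using (5) and (6).

**Part (c).** Given $F$, start a true chain $X$ and a generated chain $\hat X$ at the same new draw from $\rho_0$. At each step, couple their transitions optimally. We have

$$W_2\big(Q_F(\cdot|\hat X_t),\rho(\cdot|X_t)\big)\le L|\hat X_t-X_t|+W_2\big(Q_F(\cdot|X_t),\rho(\cdot|X_t)\big).$$

So $e_t=(\mathbb E|\hat X_t-X_t|^2)^{1/2}$ satisfies $e_0=0$ and $e_{t+1}\le Le_t+\sqrt{\mathcal E_t}$. Iterating and applying Young's convolution inequality bounds $\sum_te_t^2$ as claimed. ∎

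### A.3 Proof of Theorem 3.2

Let $\mathbb P$ be the actual joint law of data, labels and $F$. The accepted labels satisfy $\mathbb E\|K-I\|_F^2\le2N^2\kappa$.

Fix accepted labels $\xi$, and let $\mathbb Q^\xi$ be the law of $(\theta,z,D)$ under $\mathbb Q$ given $\xi$. Under $\mathbb Q^\xi$, the $k\times N$ matrix $z$ has independent $\mathcal N(0,K)$ rows. The law of $(\theta,D)$ given $z$ is the same as under $\mathbb Q^0$. Therefore

$$\frac{d\mathbb Q^\xi}{d\mathbb Q^0}\propto e^{\psi(z)},\qquad\psi(z)=-\tfrac12\operatorname{tr}\big(z(K^{-1}-I)z^\top\big).$$

In particular the two laws are equivalent. Since $\mathcal R<\infty$, both posteriors are defined for $P_D$-almost every $D$.

**Part (a).** The eigenvalues $\lambda_j$ of $K$ lie in $[3/4,5/4]$. Data processing for the $\chi^2$ divergence and a Gaussian integral give

$$\log\mathbb E_{\mathbb Q^0}\frac{d\mathbb Q_D^0}{d\mathbb Q_D^\xi}\le\log\mathbb E_{\mathbb Q^0}\frac{d\mathbb Q^0}{d\mathbb Q^\xi}=\frac k2\sum_j\log\Big(1+\frac{(\lambda_j-1)^2}{2\lambda_j-1}\Big)\le k\|K-I\|_F^2 .$$

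By (4),

$$\mathrm{KL}(P_D\|\mathbb Q_D^\xi)=\mathcal R+\mathbb E_{P_D}\log\frac{d\mathbb Q_D^0}{d\mathbb Q_D^\xi}\le2\mathcal R+k\|K-I\|_F^2.\tag{7}$$

The laws $\mathbb P$ and $\mathbb Q$ have the same conditional law of $F$ given $(D,\xi)$. The law of the accepted labels has divergence at most $\log2$ from $\nu^{\otimes N}$. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$.

Now expand this same divergence by the chain rule in the order

$$(F,x_0),\ \xi_0,\ (y_0,x_1),\ \xi_1,\ (y_1,x_2),\ \dots$$

Under $\mathbb Q$, the law of $\xi_t$ given its predecessors is $\nu^{\otimes M}$. These predecessors include $(F,x_t)$, so by convexity the term for $\xi_t$ is at least $J_t$. All other terms are nonnegative. This proves $\sum_tJ_t\le\mathcal I$.

Next, suppose $g\in\mathbb R^m$ is centered Gaussian under $\mu'$, with covariance at most $\frac54I$. Then $\mathbb E_{\mu'}e^{|g|^2/5}\le2^{m/2}$, and (4) gives

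$$\mathbb E_\mu|g|^2\le5\,\mathrm{KL}(\mu\|\mu')+2m.\tag{8}$$

In the Gaussian case, the residuals $(y_t^i-F(x_t^i,\xi_t^i))/\tau$ form a standard normal vector in $\mathbb R^{nN}$ under $\mathbb Q$. Under $\mathbb P$, each $y_t^i-x_{t+1}^i$ has mean square $n\tau^2$. So

$$M\sum_t\ell_t\le2\tau^2(5\mathcal I+2nN)+2\tau^2nN,$$

which is the stated bound.

**Part (b).** Let $\mu_1=\mathbb Q^\xi(\cdot|D)$ and $\mu_0=\mathbb Q^0(\cdot|D)$. By Bayes' formula, $d\mu_1/d\mu_0=e^\psi/\mathbb E_{\mu_0}e^\psi$. Jensen's inequality and $\|K^{-1}\|_{\rm op}\le4/3$ give

$$\mathrm{KL}(\mu_1\|\mu_0)\le\mathbb E_{\mu_1}\psi-\mathbb E_{\mu_0}\psi\le\tfrac23\|K-I\|_F\big(\mathbb E_{\mu_1}\|z\|_F^2+\mathbb E_{\mu_0}\|z\|_F^2\big).$$

Average over $D\sim P_D$. By (7), the joint law $P_D\otimes\mu_1$ has divergence at most $2\mathcal R+kN/16$ from $\mathbb Q^\xi$. The law $P_D\otimes\mu_0$ has divergence $\mathcal R$ from $\mathbb Q^0$. By (8), the two second moments average to at most $10\mathcal R+3kN$ and $5\mathcal R+2kN$. It remains to use $\mathbb E\|K-I\|_F\le N\sqrt{2\kappa}$.

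**Part (c).** Let $\Phi$ be the matrix with columns $\phi(\xi_t^i)$. The matrix $\int\phi\phi^\top d\nu$ has Frobenius norm $\sqrt\kappa$, hence operator norm at most $\sqrt\kappa$. For any matrix $U$ with $N$ columns it follows that

$$\int|UK^{-1}\Phi^\top\phi|^2\,d\nu\le\sqrt\kappa\,\operatorname{tr}(UK^{-1}U^\top)\le\tfrac43\sqrt\kappa\,\|U\|_F^2.\tag{9}$$

In (2), the data depend on $V$ only through $z$. So, given $(\xi,D,\theta,z)$, the matrix $V$ is standard normal conditioned on $V\Phi=z$. We may therefore write

$$V=V^0+(z-V^0\Phi)K^{-1}\Phi^\top,$$

where $V^0$ is standard normal and independent of $(\xi,D,\theta,z)$. Put $Z^0=V^0\phi$. By (9) and the moment bound from part (b),

$$\mathbb E\|Z-Z^0\|_{L^2(\nu)}^2\le\tfrac43\sqrt\kappa\,(10\mathcal R+4kN).$$

To compare $Z^0_\sharp\nu$ with $\gamma_k$, draw $j$ new labels, with Gram matrix $K_j$. By convexity, $W_2^2(Z^0_\sharp\nu,\gamma_k)$ is at most the mean squared distance from $\gamma_k$ to the empirical measure of their images under $Z^0$. Given the new labels, these images are distributed as the columns of $gK_j^{1/2}$, where $g$ is a standard normal $k\times j$ matrix. Matching them to the columns of $g$ costs

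$$\frac kj\,\mathbb E\|K_j^{1/2}-I\|_F^2\le\frac kj\,\mathbb E\|K_j-I\|_F^2\le kj\kappa .$$

The empirical measure of $j$ i.i.d. draws from $\gamma_k$ has expected squared $W_2$ error at most $C_kj^{-2/\beta}$ (Fournier and Guillin, 2015, Theorem 1). Taking $j=\lceil\kappa^{-1/2}\rceil$ gives $\mathbb EW_2^2(Z^0_\sharp\nu,\gamma_k)\le C_k\kappa^{1/\beta}$. The triangle inequality completes the proof. ∎

### A.4 Proof of Corollary 3.3

The law $\rho$ is $L$-Lipschitz. For the best $\theta$, joint convexity of KL bounds each divergence in (3) by $a^2/(2\tau^2)=a/2$. So $\mathcal R\le N\varepsilon$. Since $\mathcal E_t\le n$, for both claims we may assume $\varepsilon\le1$ and $N\kappa\le1$. Theorem 3.2(a) then gives

$$\frac1T\sum_t\ell_t\le Ca,\qquad\frac1T\sum_t\frac{J_t}M\le C(N^{-1}+\varepsilon+N\kappa).$$

Theorem 3.1(b), Jensen's inequality and $N^{-1/2}\le r$ give the first claim.

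Now let $\kappa\le N^{-\beta}$. The bounds in Theorem 3.2(b) and (c) are then at most $C$ and $C/N$. By the chain rule and convexity, the law of $(\theta,z,D)$ under $\mathbb P$ has divergence at most $\mathcal R+C$ from $\mathbb Q^0$. Expanding in the order $(\theta,x_0),z_0,(y_0,x_1),z_1,\dots$ as before,

$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_t\mid\theta,x_t)\,\|\,\gamma_k^{\otimes M}\big)\le\mathcal R+C .$$

Apply Theorem 3.1(b) to the map $G_\theta$, with the codes as its labels and $L_\xi=L$. The training loss is unchanged. So the time-averaged error of $Q_\theta$ is at most $C(r+\varepsilon)$. Finally, $W_2(Q_F(\cdot|x),Q_\theta(\cdot|x))\le L\,W_2(Z_\sharp\nu,\gamma_k)$, which adds at most $C/N$. ∎

### A.5 Proof of Theorem 3.4

**The Bayesian posterior.** Let $\hat\pi$ be the empirical measure of all $N$ transitions, and let $\bar\pi$ be its mean. Independence of the trajectories and Jensen's inequality give $\operatorname{Var}\hat\pi(f)\le\bar\pi(f^2)/M$. For cubes of positive mass, define

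$$p_A=\bar\pi(A\times\mathcal X),\qquad\mu_A=\bar\pi(A\times\cdot)/p_A .$$

Let $N_A$ count the transitions that start in $A$, and let $m_A$ be the empirical measure of their next states. The event $E_A=\{N_A\ge Np_A/2\}$ fails with probability at most $4/(Mp_A)$.

For a Borel set $U$, the function $f(x,x')=\mathbf 1_A(x)(\mathbf 1_U(x')-\mu_A(U))$ satisfies $\bar\pi(f)=0$ and $\bar\pi(f^2)\le p_A\mu_A(U)$. On $E_A$ we have $|m_A(U)-\mu_A(U)|\le2|\hat\pi(f)|/p_A$. Apply Lemma A.1 with $j=Mp_A/4$ to the measure that equals $m_A$ on $E_A$ and $\mu_A$ otherwise. This gives

$$\mathbb E\,\mathbf 1_{E_A}W_2^2(m_A,\mu_A)\le C(Mp_A)^{-2/\alpha}.$$

By convexity, $W_2^2(\mu_A,\rho(\cdot|x))\le4nL^2r$ for $x\in A$.

Let $m_A^\circ$ be $m_A$ rounded to the cube centers, and let $\upsilon$ be uniform on the centers. Under $\mathbb Q^0(\cdot|D)$, the vector $\theta_A$ is Dirichlet with parameter $N_Am_A^\circ+\upsilon$. Its mean $\bar\theta_A$ satisfies

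$$W_2^2(\bar\theta_A,m_A)\le4nr+\frac n{N_A+1},\qquad\operatorname{Var}(\theta_A(U)\mid D)\le\frac{\bar\theta_A(U)}{N_A+2}.$$

On $E_A$, Lemma A.1 therefore bounds $\mathbb E[W_2^2(\theta_A,\bar\theta_A)\mid D]$ by $C(Mp_A)^{-2/\alpha}$. Recall that $Q_\theta(\cdot|x)=\theta_A$ for $x\in A$. Summing these estimates with (6) shows that a draw from $\mathbb Q^0(\cdot|D)$ has time-averaged error at most $C(1+L^2)r$.

**Transfer to the interpolant.** Each sequential predictive probability of a target under $\mathbb Q^0$ is at least $1/(SN)$. So $\mathcal R\le N\log(SN)\le2N^2$. The bounds in Theorem 3.2(b) and (c) are then both at most $CN^{-5}$. The error of $Q_\theta$ lies in $[0,n]$. By Pinsker's inequality, its mean changes by at most $C/N$ when $\theta$ comes from the random interpolant.

Given $F$, couple $z\sim\gamma_1$ and $z'\sim Z_\sharp\nu$ optimally. The values $G_\theta(x,z)$ and $G_\theta(x,z')$ agree unless $|z-z'|>N^{-2}$, or $z$ is within $N^{-2}$ of one of the $S-1$ breakpoints. Averaged over $F$, this has probability at most $CN^{-5}N^4+SN^{-2}\le C/N$. Replacing $Q_\theta$ by $Q_F$ thus costs at most $C/N\le Cr$ in mean square. ∎

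### A.6 Proof of Proposition 4.1

The classical entropy bound for Hölder balls gives $\log|\Theta|\le Ca^{-n/s}=CMa^2$. For the nearest point of the net, each Gaussian divergence in (3) is at most $Ca^2$. So $\mathcal R\le CMa^2$.

We bound the error of the posterior $\Pi_D$ of $\theta$ under $\mathbb Q^0$ by the argument of Zhang (2006). Write $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. Let $P_\theta$ be the path law of $Q_\theta$, and put $A_\theta=1-H^2(P_\theta,P)$ and $w_\theta=dP_\theta^{\otimes M}/dP^{\otimes M}$. By (4),

$$\mathbb E_{\Pi_D}\big[\tfrac12\log w_\theta-M\log A_\theta\big]\le\mathrm{KL}(\Pi_D\|\Pi)+\log\mathbb E_\Pi\big[\sqrt{w_\theta}/A_\theta^M\big].$$

The last term has nonpositive mean under $P_D$, by Jensen's inequality. By Bayes' formula, $\mathbb E\,\mathbb E_{\Pi_D}\log w_\theta=\mathbb E\,\mathrm{KL}(\Pi_D\|\Pi)-\mathcal R$. Since $H^2\le-\log(1-H^2)$ and $\mathrm{KL}(\Pi_D\|\Pi)\le\log|\Theta|$,

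$$\mathbb E\,\mathbb E_{\Pi_D}H^2(P_\theta,P)\le\frac{\log|\Theta|+\mathcal R}{2M}\le Ca^2 .$$

Let $\rho_t^\theta$ be the time-$t$ marginal of $P_\theta$. The triangle inequality through the pair law $\rho_t^\theta\otimes Q_\theta$, followed by data processing, gives

$$\int H^2\big(Q_\theta(\cdot|x),\rho(\cdot|x)\big)\rho_t(dx)\le4H^2(P_\theta,P).$$

For two transitions from the same state, with coefficient values $(b,\sigma)$ and $(b',\sigma')$,

$$W_2^2=h^2|b-b'|^2+hn(\sigma-\sigma')^2,\qquad1-H^2=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{n/2}\exp\Big(-\frac{h|b-b'|^2}{4(\sigma^2+\sigma'^2)}\Big).$$

The coefficients are bounded, so $W_2^2\le CH^2\le C$. A draw from $\Pi_D$ therefore has conditional error at most $Ca^2$.

The bounds in Theorem 3.2(b) and (c) are at most $CN^{-2}$ and $C/N$. Pinsker's inequality transfers the estimate to the backbone of the random interpolant, at a cost of $C/N$. Each backbone is $2\sqrt h$-Lipschitz in $z$, so replacing $Q_\theta$ by $Q_F$ costs another $C/N$. Since $1/N\le a^2$, the claim follows. ∎
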